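# Polynomial Time Costs a Factor $H^2$ in Problem-Dependent Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

*Inverse reinforcement learning* (IRL) can be posed as the estimation of the *feasible reward set*, which contains all bounded rewards that make an expert optimal. Metelli, Lazzati and Restelli (2023) proved that this set is Lipschitz in the transition model and that its minimax sample complexity with a generative model is $\widetilde\Theta\big(\frac{H^3SA}{\epsilon^2}(\log\frac1\delta+S)\big)$. They asked for a problem-dependent theory. We determine how far both results can be improved. First, the Hausdorff distance between two feasible sets can be approximated within a factor $4H$, and any factor below $H/96$ is NP-hard. Second, we characterize the sample complexity of every individual IRL problem at high confidence, up to constants and a term of order $1/\epsilon$. Finally, we show that efficient algorithms cannot attain it. On a family of problems where $O(\frac{HSA}{\epsilon^2}\log\frac1\delta)$ samples suffice, every polynomial-time algorithm needs the full worst-case $\Omega(\frac{H^3SA}{\epsilon^2}\log\frac1\delta)$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. An algorithm that is polynomial for each fixed horizon shows that the factor $H^2$ is tight.

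## 1. Introduction

*Inverse reinforcement learning* (IRL, Ng & Russell, 2000) infers a reward function from the behavior of an expert. Many rewards explain the same behavior, so a recent line of work estimates all of them at once, as the *feasible reward set* (Metelli et al., 2021; Lindner et al., 2022).

Metelli et al. (2023) measured the error of this estimate by the Hausdorff distance, in problems with $S$ states, $A$ actions and horizon $H$. They proved that the feasible set is Lipschitz in the transition model, with a constant of order $H$. They also proved that uniform sampling (`US-IRL`) is minimax optimal up to logarithmic factors, using $\widetilde O\big(\frac{H^3SA}{\epsilon^2}(\log\frac1\delta+S)\big)$ samples.

Both results pay for value functions that fluctuate by order $H$ in one step. In a given problem, no feasible reward need produce such fluctuations. Metelli et al. left open whether a problem-dependent analysis exists, and what should replace the suboptimality gaps when no reward is given.

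We give such an analysis and show that it meets a computational barrier. A learner may stop early only after it has verified that its problem is easy, and this verification is NP-hard.

**Contributions.**

- We give a formula for the Hausdorff distance that is accurate within a factor 2. We prove that it is NP-hard to tell whether the Lipschitz bound is tight or loose by a factor of order $H$, and that this factor is optimal (Section 3).
- We define a problem-dependent complexity $\mathcal C_\epsilon(p)$ that involves no reference reward (Section 4).
- We prove that $\mathcal C_\epsilon(p)$ gives a lower bound on every instance. Our main result is that efficient algorithms need $\Omega(H^2)$ times more samples than unrestricted ones, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Section 5).
- We match both lower bounds with a two-phase algorithm. It loses a constant factor with unrestricted computation, and a factor $O(H^2)$ in polynomial time for each fixed $H$ (Section 6).

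The hardness results fix an arbitrary $H\ge100$ and let $S$ grow. The sample complexity gap holds in the small-$\delta$ regime, where $\log(1/\delta)$ is at least of order $S$. Appendix A contains the proofs, and Appendix B states the external results they use.

## 2. Preliminaries

**Notation.** Let $\mathcal X=\mathcal S\times\mathcal A\times\{1,\dots,H\}$ and $N=|\mathcal X|=SAH$. A transition model $p$ assigns a distribution $p_x$ on $\mathcal S$ to each $x=(s,a,h)\in\mathcal X$. Let $V=(V_h)_{h\le H}$ be functions on $\mathcal S$, with $V_{H+1}=0$. We write $p_xV$ and $\sigma_x(p,V)$ for the mean and the standard deviation of $V_{h+1}$ under $p_x$, and we set
$$(B_pV)_x=V_h(s)-p_xV.$$
The symbol $e_j$ denotes a unit vector or a point mass. Constants hidden by $O$ and $\Omega$ are absolute.

**Feasible Reward Set.** As in the main text of Metelli et al. (2023), the expert's policy $\pi^E$ is known. It may be stochastic. Let $\mathcal E=\{(s,a,h):\pi^E_h(a|s)>0\}$. The feasible set $\mathcal R_p$ contains the rewards in $[-1,1]^{\mathcal X}$ under which $\pi^E$ is optimal from every state and stage. By the Bellman equations (Lindner et al., 2022, Lemma 4),
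$$\mathcal R_p=\{B_pV-\Delta:(V,\Delta)\in\mathcal W_p\},\qquad \mathcal W_p=\{(V,\Delta):\Delta\ge0,\ \Delta|_{\mathcal E}=0,\ \|B_pV-\Delta\|_\infty\le1\}.$$
Here $V$ is the optimal value function of the reward, so $|V_h|\le H-h+1$, and $\Delta$ is its vector of gaps.

Let $\mathcal H(p,q)$ be the $L_\infty$ Hausdorff distance between $\mathcal R_p$ and $\mathcal R_q$. The Lipschitz theorem of Metelli et al. (2023) gives
$$\mathcal H(p,q)\le2\rho(p,q),\qquad \rho(p,q):=\max_x\,(H-h+1)\|p_x-q_x\|_1.\tag{1}$$

**Learning Algorithms.** An algorithm adaptively queries triples $x$ and receives independent draws from $p_x$. It may be randomized. After $\tau$ queries it returns an arbitrary nonempty set of rewards. It is *$(\epsilon,\delta)$-PAC* if, for every $p$, this set is within Hausdorff distance $\epsilon$ of $\mathcal R_p$ with probability at least $1-\delta$. We assume $\epsilon\le1$ throughout.

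An algorithm is *efficient* if, for each fixed $H$, it computes its first $t$ decisions (what to query, or whether to stop) in time polynomial in $t,S,A,1/\epsilon$ and $\log(1/\delta)$. It is not charged for computing its output. In computational statements, transition probabilities are rational, and $1/\epsilon$ and $\log_2(1/\delta)$ are integers.

## 3. Limits of the Lipschitz Framework

In this section, we replace (1) by a two-sided bound (Section 3.1) and determine how accurately the distance can be computed (Section 3.2).

### 3.1. A Two-Sided Bound

A *flow* of $p$ is a vector $\mu\in\mathbb R^{\mathcal X}$ that is nonnegative outside $\mathcal E$ and satisfies
$$\sum_a\mu_{(s,a,h)}=\sum_{s',a'}\mu_{(s',a',h-1)}\,p_{(s',a',h-1)}(s)\qquad\text{for all }s,h,\tag{2}$$
where the right side is zero for $h=1$. An example is the occupancy measure of any policy minus that of the expert, from a common starting point. Let $\mathcal F_p$ be the set of flows with $\|\mu\|_1\le1$, and define
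$$\Gamma(p,q)=\max_{\mu\in\mathcal F_p,\ (V,\Delta)\in\mathcal W_q}\Big\{\sum_x\mu_x(p_x-q_x)V-\langle\mu,\Delta\rangle\Big\}.$$

**Lemma 3.1.** *With $\Gamma^*=\max\{\Gamma(p,q),\Gamma(q,p)\}$, we have $\Gamma^*\le\mathcal H(p,q)\le2\Gamma^*$.*

### 3.2. Approximating the Hausdorff Distance

**Theorem 3.2 (Approximability of the Hausdorff Distance).**

- *(i) In time polynomial in the input size, one can compute a number $D$ with $D/(2H)\le\mathcal H(p,q)\le2D$.*
- *(ii) Fix $H\ge100$, $A\ge2$ and a rational $\rho\in(0,1]$. Given $p,q$ with $\rho(p,q)=\rho$, it is NP-hard to distinguish*
$$\mathcal H(p,q)\ge\frac{\rho}{16}\qquad\text{from}\qquad\mathcal H(p,q)\le\frac{6\rho}{H}.$$

Thus the best polynomial-time approximation ratio is $\Theta(H)$, unless $\mathsf P=\mathsf{NP}$. Under the same assumption, consider any upper bound on $\mathcal H$ that is computable in polynomial time. There are pairs on which (1) is loose by a factor $H/3$ and that bound improves on it by at most a factor 32.

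## 4. Problem-Dependent PAC Framework

In this section, we define the complexity of an individual IRL problem (Section 4.1) and compare it with two simpler indexes (Section 4.2).

### 4.1. The Complexity of an Instance

For an allocation $n\in[0,\infty)^{\mathcal X}$, let
$$\Sigma_n(p;\mu,V)=\Big(\sum_x\frac{\mu_x^2\,\sigma_x(p,V)^2}{n_x}\Big)^{1/2},$$
with $0/0=0$ and $c/0=\infty$ for $c>0$. This is the standard deviation of the sum appearing in $\Gamma$ when $q_x$ is estimated from $n_x$ samples.

**Definition 4.1.** An allocation $n$ is an *$\epsilon$-design* for $p$ if
$$\Sigma_n(p;\mu,V)\le\epsilon+\langle\mu,\Delta\rangle\qquad\text{for all }\mu\in\mathcal F_p\text{ and }(V,\Delta)\in\mathcal W_p.$$
The *complexity* $\mathcal C_\epsilon(p)$ is the minimum of $\|n\|_1$ over all $\epsilon$-designs.

The role of the suboptimality gap is played by $\langle\mu,\Delta\rangle$, the loss of a normalized deviation from the expert under a feasible reward.

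### 4.2. Simpler Indexes

Let $\sigma^*_x(p)=\max_{(V,\Delta)\in\mathcal W_p}\sigma_x(p,V)\le H$. Let $g_x=1-\|p_x\|_2^2$ for $h<H$, and $g_x=0$ for $h=H$. Define
$$\mathcal U(p)=\sum_x\sigma_x^*(p)^2,\qquad \mathcal G(p)=\min\Big\{\|n\|_1:\ \sum_x\frac{g_x\mu_x^2}{n_x}\le1\ \text{ for all }\mu\in\mathcal F_p\Big\}.$$
The first index ignores the flows, and the second ignores the rewards.

**Proposition 4.2.** *For every $p$,*
$$\frac{\mathcal G(p)}{4\epsilon^2}\le\mathcal C_\epsilon(p)\le\frac{\min\{2H^2\mathcal G(p),\ \mathcal U(p)\}}{\epsilon^2}\le\frac{H^3SA}{\epsilon^2}.$$

## 5. Lower Bounds

In this section, we state the lower bounds (Section 5.1) and describe the hard instances (Section 5.2).

### 5.1. Main Results

The first bound holds for every algorithm and every instance.

**Theorem 5.1 (Problem-Dependent Lower Bound).** *Let $\delta\le2^{-8}$. If an $(\epsilon,\delta)$-PAC algorithm satisfies $\mathbb P_p(\tau\le t)\ge1/2$, then*
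$$t\ge\frac1{72}\Big(\mathcal C_\epsilon(p)-\frac{12H^3SA}{\epsilon}\Big)\log\frac1\delta.$$

This quantity is hard to estimate, even when $p$ is given exactly.

**Theorem 5.2 (Hardness of the Complexity).** *Fix $H\ge100$, $A\ge2$ and $\epsilon$. Given $p$, it is NP-hard to distinguish*
$$\mathcal C_\epsilon(p)\ge\frac{H^3SA}{64\epsilon^2}\qquad\text{from}\qquad\mathcal C_\epsilon(p)\le\frac{\mathcal U(p)}{\epsilon^2}\le\frac{6HSA}{\epsilon^2}.$$

Our main result transfers this hardness to all efficient learners, whether or not they try to compute $\mathcal C_\epsilon$.

**Theorem 5.3 (Lower Bound for Efficient Algorithms).** *Fix $H\ge100$, $A\ge2$, $\epsilon\le H^{-2}$ and an integer $c\ge1$. On problems with $S$ states, let $\delta=2^{-S^c}$. There is a family $\mathbb M$ of IRL problems with a deterministic expert such that:*

- *(i) There is a single $(\epsilon,\delta)$-PAC algorithm that, on every $p\in\mathbb M$, satisfies with probability at least $1-\delta$*
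$$\tau=O\Big(\frac{HSA}{\epsilon^2}\log\frac1\delta\Big).$$
- *(ii) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every efficient $(\epsilon,\delta)$-PAC algorithm satisfies, on infinitely many $p\in\mathbb M$ and with probability at least $1/3$,*
$$\tau>2^{-14}\,\frac{H^3SA}{\epsilon^2}\log_2\frac1\delta.$$

In both parts the algorithms must be correct on *all* transition models. The only difference between them is computational. The rate in (ii) is the worst-case rate of Metelli et al. (2023). Hence `US-IRL` is optimal on $\mathbb M$ among efficient algorithms, up to logarithmic factors, although $\mathbb M$ is statistically easier by a factor $H^2$.

### 5.2. Sketch of the Proof

**Actions as Linear Constraints.** Suppose that the expert plays $a_0$ at $(s,h)$. Bounded rewards give $V_h(s)\le1+p_{(s,a_0,h)}V$ and $V_h(s)\ge-1+p_{(s,a,h)}V$. Therefore
$$p_{(s,a,h)}V-p_{(s,a_0,h)}V\le2\qquad\text{for all }a\text{ and all }(V,\Delta)\in\mathcal W_p.\tag{3}$$
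By adding a state, we can impose a linear inequality on the values of other states. The inequality has slack 2, while the values range up to $H$.

**Encoding Label Cover.** We attach absorbing states to the Hadamard encodings of the labels of a Label Cover instance. We then impose all subset-average inequalities that hold for locally consistent encodings. A satisfying labeling yields feasible values with variance of order $H^2$. If every labeling is poor, the constraints force almost all values into a window of constant width, and the variance is at most 5. The slack in (3) does not accumulate in this argument, which gives the full factor $H^2$.

**From Variance to Samples.** We add many states that move uniformly to the absorbing ones. The number of samples each of them needs is governed by that variance. Simulating a learner and observing when it stops then decides Label Cover.

**Remark 5.4 (Forward Model).** Inequality (3) also answers negatively the question of Metelli et al. (2023) about regularity when only trajectories are available. Consider the stage-averaged form of the distance they suggest, $\sup_\pi\frac1H\sum_h\mathbb E_{p,\pi}|r_h-r'_h|$. Let the initial state move uniformly to two absorbing states $\top,\bot$, and add one unreachable state. Under $p$, that state is absorbing. Under $q$, its expert action leads to $\bot$ and its other actions lead to $\top$.

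The reward equal to $1$ on $\top$, $-1$ on $\bot$ and $0$ elsewhere lies in $\mathcal R_p$. Every reward in $\mathcal R_q$ has $V_2(\top)-V_2(\bot)\le2$, so it is at distance at least $1-2/H$ from that reward. The two models have identical trajectory laws. Hence no algorithm achieves $\epsilon<1/2-1/H$ with $\delta<1/2$.

## 6. Algorithm

In this section, we present an algorithm that matches the lower bounds (Section 6.1) and outline its analysis (Section 6.2).

### 6.1. Main Result

> **Algorithm 1: Design-IRL (`D-IRL`).** Input: accuracy $\epsilon$ and a parameter $\beta$. Set $n_0=H^2/\epsilon$.
> 1. Query every $x$ exactly $\lceil625\beta n_0\rceil$ times. Let $\bar p$ be the empirical model.
> 2. Compute an $\epsilon$-design $n$ for $\bar p$.
> 3. Query every $x$ another $\lceil625\beta(n_x+n_0)\rceil$ times. Let $\hat p$ be the empirical model of these new samples, and return $\mathcal R_{\hat p}$.

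**Theorem 6.1 (Sample Complexity of `D-IRL`).**

- *(i) Let $\beta=2(NS+\log_2\frac2\delta)$. Suppose Step 2 always returns a design with $\|n\|_1\le\alpha\,\mathcal C_\epsilon(\bar p)$, where $\alpha\ge1$. Then `D-IRL` is $(\epsilon,\delta)$-PAC, and with probability at least $1-\delta$,*
$$\tau=O\Big(\alpha\Big(\mathcal C_\epsilon(p)+\frac{H^3SA}{\epsilon}\Big)\Big(\log\frac1\delta+HS^2A\Big)\Big).$$
- *(ii) For every integer $k\ge1$, Step 2 can be carried out with $\alpha=192H^2(1+\lceil2H/\sqrt k\rceil)$ by solving $(2N)^{O(k)}$ linear programs of polynomial size.*
- *(iii) Suppose instead that $\beta=2(S+\log_2\frac{2N}\delta)$ and that Step 2 returns $n_x=\sigma_x^*(\bar p)^2/\epsilon^2$. Then `D-IRL` is $(\epsilon,\delta)$-PAC, and with probability at least $1-\delta$,*
$$\tau=O\Big(\Big(\frac{\mathcal U(p)}{\epsilon^2}+\frac{H^3SA}{\epsilon}\Big)\Big(\log\frac N\delta+S\Big)\Big).$$

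Unrestricted computation gives $\alpha=1$. The choice $k=H^2$ gives an efficient algorithm with $\alpha=O(H^2)$. The choice $k=1$ gives $\alpha=O(H^3)$ in time that is also polynomial in $H$.

Say that a PAC algorithm has *overhead* $\alpha$ if the following holds for every $p$ and $\epsilon$ whenever $\log\frac1\delta\ge HS^2A$. If some $(\epsilon,\delta)$-PAC algorithm has $\mathbb P_p(\tau\le t)\ge1/2$, then the given algorithm uses at most $\alpha\big(t+\frac{H^3SA}{\epsilon}\log\frac1\delta\big)$ samples on $p$ with probability at least $1-\delta$.

**Corollary 6.2.** *Let $H\ge100$. Unrestricted algorithms achieve overhead $O(1)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the best overhead of an efficient algorithm is $\Theta(H^2)$.*

### 6.2. Sketch of the Proof

The first phase estimates each $p_x$ within Hellinger distance $O(\sqrt\epsilon/H)$. At this accuracy, designs for $p$ and for $\bar p$ are interchangeable up to constants, once $n_0$ is added to each entry. Lemma 3.1 and the Cauchy–Schwarz inequality then give correctness.

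For efficiency, we approximate $\mathcal G$, which costs a factor $8H^2$ by Proposition 4.2. This still requires maximizing a Euclidean norm over the polytope $\mathcal F_p$. Every flow is a mixture of one-step deviations of length at most $2H$. Hence an average of $H^2$ such deviations points in a nearly optimal direction, and these averages can be enumerated.

## 7. Related Works

**Estimating the Feasible Reward Set.** The closest work is Metelli et al. (2023), whose setting we adopt and whose rescaling argument we reuse in Lemma 3.1. The problem-dependent upper bounds of Metelli et al. (2021) and Lindner et al. (2022) refer to a selected reward. Later minimax bounds cover other metrics and interaction protocols (Zhao et al., 2023), reward classification (Lazzati et al., 2024) and suboptimal experts (Poiani et al., 2024). Kim et al. (2026) bound a one-sided Hausdorff distance through a Hoffman constant. Schlaginhaufen & Kamgarpour (2026) prove a local minimax bound for estimating a reward parameter. We know of no earlier instance-wise characterization, or computational lower bound, for Hausdorff estimation of the feasible set.

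**Computation and Instance Optimality.** Definition 4.1 follows the experimental-design approach to forward RL (e.g., Wagenmaker & Jamieson, 2022). Al-Marjani et al. (2023) ask whether instance optimality in PAC RL is possible in polynomial time. Boone & Maillard (2025) prove that evaluating the regret lower bound is hard for discrete model classes. Theorem 5.3 concerns the unrestricted tabular class, and it bounds the samples used by every efficient learner.

**Hardness of Geometric Problems.** Encoding two-prover games as quadratic programs goes back to Feige & Lovász (1992) and Bellare & Rogaway (1995). Brieden (2002) proved inapproximability results for norm maximization over polytopes. Our reduction builds on this idea, but must tolerate the slack in (3) without losing any power of $H$. König (2014) proved that the $L_p$ Hausdorff distance between polytopes given by inequalities is NP-hard for finite integer $p$, and left $p=\infty$ open. Feasible sets are such polytopes (Lemma A.1), so Theorem 3.2 shows that this case is NP-hard to approximate within any constant.

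## 8. Conclusions and Open Questions

We characterized the problem-dependent complexity of estimating the feasible reward set at high confidence. Polynomial time costs a factor $\Theta(H)$ in evaluating the Hausdorff distance and a factor $\Theta(H^2)$ in samples. Three questions remain.

**Moderate Confidence.** Theorem 5.3 takes $\log_2(1/\delta)\ge S$, and the characterization is tight for $\log(1/\delta)\ge HS^2A$. We do not know whether a gap persists for constant $\delta$.

**Growing Horizon.** Our instances have a number of states at least exponential in a power of $H$. If the running time must also be polynomial in $H$, our bounds leave the overhead between $\Omega(H^2)$ and $O(H^3)$.

**Lower-Order Term.** We have not determined the optimal instance-wise coefficient of $1/\epsilon$.

## References

- Agrawal, R. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020.
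- Al-Marjani, A., Tirinzoni, A., Kaufmann, E. Towards instance-optimality in online PAC reinforcement learning. arXiv:2311.05638, 2023.
- Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- Bellare, M., Rogaway, P. The complexity of approximating a nonlinear program. *Math. Programming*, 1995.
- Boone, V., Maillard, O.-A. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013, 2025.
- Brieden, A. Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.*, 2002.
- Duchi, J., Hazan, E., Singer, Y. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- Feige, U. A threshold of ln n for approximating set cover. *JACM*, 1998.
- Feige, U., Lovász, L. Two-prover one-round proof systems: their power and their problems. *STOC*, 1992.
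- Kaufmann, E., Cappé, O., Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- Kim, K., Deshmukh, S., Vlassis, N., Zhang, J. Inverse reinforcement learning without an optimal demonstrator: a feasible reward set approach. arXiv:2605.30903, 2026.
- König, S. Computational aspects of the Hausdorff distance in unbounded dimension. arXiv:1401.1434, 2014.
- Lazzati, F., Mutti, M., Metelli, A. M. How does inverse RL scale to large state spaces? A provably efficient approach. *NeurIPS*, 2024.
- Lindner, D., Krause, A., Ramponi, G. Active exploration for inverse reinforcement learning. *NeurIPS*, 2022.
- Metelli, A. M., Ramponi, G., Concetti, A., Restelli, M. Provably efficient learning of transferable rewards. *ICML*, 2021.
- Metelli, A. M., Lazzati, F., Restelli, M. Towards theoretical understanding of inverse reinforcement learning. *ICML*, 2023. arXiv:2304.12966.
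- Ng, A. Y., Russell, S. Algorithms for inverse reinforcement learning. *ICML*, 2000.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Poiani, R., Curti, G., Metelli, A. M., Restelli, M. Inverse reinforcement learning with sub-optimal experts. arXiv:2401.03857, 2024.
- Raz, R. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- Schlaginhaufen, A., Kamgarpour, M. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
- Wagenmaker, A., Jamieson, K. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. arXiv:2207.02575, 2022.
- Zhao, L., Wang, M., Bai, Y. Is inverse reinforcement learning harder than standard reinforcement learning? A theoretical perspective. arXiv:2312.00054, 2023.

## Appendix A. Proofs

### A.1. Proofs of Section 3

**Proof of Lemma 3.1.** Equation (2) says that $\langle\mu,B_pV\rangle=0$ for all $V$. Hence the flows form the polar of the polyhedral cone
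$$\mathcal D_p=\{B_pV-\Delta:\Delta\ge0,\ \Delta|_{\mathcal E}=0\}.$$
By duality, the $L_\infty$ distance from $r$ to $\mathcal D_p$ is $v(r)=\max_{\mu\in\mathcal F_p}\langle\mu,r\rangle$.

Let $\|r\|_\infty\le1$, and let $r'\in\mathcal D_p$ be nearest to $r$. Then $r'/(1+v(r))$ lies in $\mathcal R_p$ and is within $v(r)$ of $r'$. So the distance from $r$ to $\mathcal R_p$ is between $v(r)$ and $2v(r)$.

For $r=B_qV-\Delta$ and $\mu\in\mathcal F_p$, we have $\langle\mu,r\rangle=\sum_x\mu_x(p_x-q_x)V-\langle\mu,\Delta\rangle$. Thus $\Gamma(p,q)=\max_{r\in\mathcal R_q}v(r)$. Exchanging $p$ and $q$ completes the proof. ∎

Fix a deterministic policy $\pi$ that uses only triples in $\mathcal E$, and call the triples it does not use *free*. By induction on $h$, any values on the free triples extend uniquely to a solution of (2).

**Lemma A.1.** *One can compute in polynomial time a set $\Phi_p$ of at most $2N$ flows such that $\frac1{2H}\Phi_p\subseteq\mathcal F_p\subseteq\operatorname{conv}\Phi_p$. In particular, $\mathcal R_p=\{r\in[-1,1]^{\mathcal X}:\langle\phi,r\rangle\le0\text{ for all }\phi\in\Phi_p\}$.*

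*Proof.* For a free $x=(s,a,h)$, start at $(s,h)$. Let $\phi^x$ be the occupancy measure of playing $a$ and then $\pi$, minus that of playing $\pi$ throughout. This vector solves (2) and has $\|\phi^x\|_1\le2H$. It equals 1 at $x$ and vanishes on the other free triples. By uniqueness, every flow satisfies $\mu=\sum_{x\text{ free}}\mu_x\phi^x$. Let $\Phi_p$ consist of $0$, all $\phi^x$, and $-\phi^x$ for the free $x\in\mathcal E$. ∎

**Lemma A.2.** *Suppose $\|p_x-q_x\|_1\le\eta$ for all $x$.*

- *(a) If $(V,\Delta)\in\mathcal W_q$, then $(V,\Delta)/(1+H\eta)\in\mathcal W_p$.*
- *(b) For every $\mu\in\mathcal F_q$, there is a flow $\mu'$ of $p$ that agrees with $\mu$ outside $\mathcal E$ and satisfies $\|\mu-\mu'\|_1\le H\eta$.*

*Proof.* Part (a) follows from $\|B_pV-B_qV\|_\infty\le H\eta$.

For (b), let $\mu'$ solve (2) for $p$ and agree with $\mu$ on the free triples. Let $\xi_h$ be the $L_1$ norm of $\mu-\mu'$ at stage $h$. Then $\xi_1=0$, and (2) gives $\xi_{h+1}\le\xi_h+\eta\sum_{s,a}|\mu_{(s,a,h)}|$. So $\xi_h\le\eta$ for every $h$. ∎

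**The Core Construction.** Take a Label Cover instance as in Theorem B.1, with $\gamma=1/(64H^4)$. Let $\mathcal L$ be the set of functions $f(z)=(-1)^{\langle w,z\rangle+b}$ on $\{0,1\}^m$, where $w\in\{0,1\}^m$ and $b\in\{0,1\}$. For a uniform $f\in\mathcal L$,
$$\mathbb Ef(z)=0,\qquad\mathbb E[f(z)f(z')]=\mathbb 1\{z=z'\}.\tag{4}$$
Set $J=U_2\times\mathcal L$. For $u\in U_1$, let $J_u=\{(v,f)\in J:v\text{ is adjacent to }u\}$. A label $\ell$ of $u$ defines the sign vector $c_{u,\ell}(v,f)=f(\psi_{uv}(\ell))$ on $J_u$. For nonempty $T\subseteq J_u$, let $\theta^+_{u,T}$ and $\theta^-_{u,T}$ be the maximum and the minimum over $\ell$ of the average of $c_{u,\ell}$ on $T$.

The *core* has absorbing states $J\cup\{\top,\bot\}$ and *check states* $(u,T,\pm)$. Write $\nu_\theta=\frac{1+\theta}2e_\top+\frac{1-\theta}2e_\bot$. The expert always plays $a_0$. At every stage, the check states move as follows.

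| State | Action $a_0$ | Every other action |
|---|---|---|
| $(u,T,+)$ | $\nu_{\theta^+_{u,T}}$ | uniform on $T$ |
| $(u,T,-)$ | uniform on $T$ | $\nu_{\theta^-_{u,T}}$ |

For fixed $H$, the size of $J_u$ is a constant, so the core is built in polynomial time.

**Lemma A.3.** *Let $p$ be any model obtained by adding states to the core.*

- *(a) In the YES case, there is $y\in\{\pm1\}^J$ with mean zero such that the following reward $r^*$ makes $a_0$ optimal throughout the core. For all actions and stages, $r^*$ equals $y_j$ on $j\in J$, $1$ on $\top$, $-1$ on $\bot$, and $0$ elsewhere.*
- *(b) In the NO case, let $(V,\Delta)\in\mathcal W_p$ and $2\le h\le H$. Put $z_j=V_h(j)-\frac12(V_h(\top)+V_h(\bot))$. Then $\mathbb E_jz_j^2\le5$, where $j$ is uniform on $J$.*

*Proof.* (a) Take a labeling $(\ell_u),(\ell_v)$ that satisfies every edge, and set $y_{(v,f)}=f(\ell_v)$. This vector has mean zero by (4), and its restriction to $J_u$ is $c_{u,\ell_u}$. So its average on any $T\subseteq J_u$ lies in $[\theta^-_{u,T},\theta^+_{u,T}]$. Under $r^*$, we have $V_{h+1}(j)=(H-h)y_j$, and the mean of $V_{h+1}$ under $\nu_\theta$ is $(H-h)\theta$. Hence $a_0$ is optimal in both kinds of check state. In the absorbing states all actions are tied.

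(b) Let $b=\frac12(V_h(\top)-V_h(\bot))$, so $|b|\le H$ and $|z_j|\le2H$. Let $P=\{j:z_j>2\}$ and $T_u=P\cap J_u$. Choose a label $\ell_u$ that attains $\theta^+_{u,T_u}$, or any label if $T_u$ is empty. Inequality (3), applied at state $(u,T_u,+)$ and stage $h-1$, gives
$$\sum_{j\in J_u}(z_j-2)_+\le b\sum_{j\in J_u}\mathbb 1\{j\in P\}\,c_{u,\ell_u}(j).\tag{5}$$
This also holds trivially when $T_u$ is empty.

Define $\bar c(v,f)=\mathbb E_{u\sim v}f(\psi_{uv}(\ell_u))$, where $u\sim v$ denotes a uniform neighbor of $v$. By biregularity, drawing $u$ uniformly and then $j\in J_u$ uniformly is the same as drawing $j=(v,f)$ uniformly and then $u\sim v$. Averaging (5) therefore gives
$$\mathbb E_j(z_j-2)_+\le b\,\mathbb E_j[\mathbb 1\{j\in P\}\bar c(j)]\le H\big(\mathbb E_j\bar c(j)^2\big)^{1/2}.$$
By (4), with $u,u'$ independent,
$$\mathbb E_j\bar c(j)^2=\mathbb E_v\,\mathbb P_{u,u'\sim v}\big(\psi_{uv}(\ell_u)=\psi_{u'v}(\ell_{u'})\big).$$
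This is the expected fraction of edges satisfied when each $u$ receives $\ell_u$ and each $v$ receives the projected label of a random neighbor. It is therefore at most $\gamma$, and $\mathbb E_j(z_j-2)_+\le H\sqrt\gamma$.

Repeat the argument with $P=\{j:z_j<-2\}$, the states $(u,T_u,-)$, and labels attaining $\theta^-_{u,T_u}$. Inequality (5) then holds with $-z$ and $-b$, so $\mathbb E_j(-z_j-2)_+\le H\sqrt\gamma$. Since $z_j^2\le4+4H(|z_j|-2)_+$, we obtain $\mathbb E_jz_j^2\le4+8H^2\sqrt\gamma=5$. ∎

**Proof of Theorem 3.2.** For (i), let $D$ be the largest value of $\langle\phi,r\rangle$ over $(\phi,r)\in(\Phi_p\times\mathcal R_q)\cup(\Phi_q\times\mathcal R_p)$. Computing it takes at most $4N$ linear programs. Lemma A.1 gives $D/(2H)\le\Gamma^*\le D$, and Lemma 3.1 concludes. We now prove (ii).

**Step 1: Instances Construction.** Let $\eta=\rho/H\le1/H$. For each $j\in J$, add to the core an absorbing state $j'$ and two *test states* $(j,\zeta)$, with $\zeta\in\{\pm1\}$. Test states are absorbing from stage 2 on. At stage 1, the model $p$ moves from $(j,\zeta)$ according to
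$$\frac1{2|J|}\sum_{i\in J}e_{i'}+\frac14e_j+\frac14\nu_0\quad\text{under }a_0,\qquad\quad\frac12e_{j'}+\frac14e_j+\frac14\nu_0\quad\text{under }a\ne a_0.$$
The model $q$ differs only on the latter triples, where $q_x=p_x-\frac{\zeta\eta}2(e_j-\nu_0)$. Thus $\rho(p,q)=H\eta=\rho$.

**Step 2: YES Case.** The reward $r^*$ lies in $\mathcal R_p$, and all actions are tied in the test states. Let $\mu$ put mass $\frac1{2|J|}$ on $((j,y_j),a_1,1)$ and mass $-\frac1{2|J|}$ on $((j,y_j),a_0,1)$, for every $j$. Its net inflow to each state at stage 2 is zero, so $\mu\in\mathcal F_p$. The pair $(V,\Delta)$ of $r^*$ satisfies
$$\langle\mu,\Delta\rangle=0,\qquad\sum_x\mu_x(p_x-q_x)V=\frac{(H-1)\eta}4.$$
By Lemma A.2(a), half of this pair lies in $\mathcal W_q$. Hence $\mathcal H(p,q)\ge(H-1)\eta/8\ge\rho/16$.

**Step 3: NO Case.** Take $\mu\in\mathcal F_p\cup\mathcal F_q$ and $(V,\Delta)\in\mathcal W_p\cup\mathcal W_q$. Let $\lambda_j\ge0$ be the mass of $\mu$ on the non-expert actions of the states $(j,\pm1)$ at stage 1, and let $\lambda=\sum_j\lambda_j$. By (2), the expert actions of the test states carry total mass $-\lambda$ at stage 1, so $\lambda\le1/2$.

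At each stage $h\ge2$, the net mass of $\mu$ on $j'$ is $\frac12(\lambda_j-\lambda/|J|)$. Since $\|\mu\|_1\le1$,
$$\sum_j\Big|\lambda_j-\frac\lambda{|J|}\Big|\le\frac2{H-1}.$$
Apply Lemma A.3(b) with $h=2$, where $|z_j|\le2(H-1)$. We obtain
$$\Big|\sum_x\mu_x(p_x-q_x)V\Big|\le\frac\eta2\sum_j\lambda_j|z_j|\le\frac\eta2\Big(\frac{\sqrt5}2+4\Big)\le3\eta.$$
As $\langle\mu,\Delta\rangle\ge0$, Lemma 3.1 gives $\mathcal H(p,q)\le6\eta=6\rho/H$. ∎

### A.2. Proofs of Section 4

**Proof of Proposition 4.2.** The constraints defining $\mathcal C_\epsilon$ and $\mathcal G$ are lower semicontinuous in $n$ and hold for large $n$, so both minima are attained.

The allocation $n_x=\sigma^*_x(p)^2/\epsilon^2$ gives $\Sigma_n\le\epsilon\|\mu\|_2\le\epsilon$. Thus $\mathcal C_\epsilon\le\mathcal U/\epsilon^2\le H^3SA/\epsilon^2$.

For independent $s',s''\sim p_x$, we have $\sigma_x(p,V)^2=\frac12\mathbb E(V_{h+1}(s')-V_{h+1}(s''))^2$. For $h<H$, we have $\mathbb P(s'\ne s'')=g_x$. Hence $\sigma_x(p,V)^2\le2H^2g_x$ for all $x$. So, if $n$ is feasible in the definition of $\mathcal G$, then $2H^2n/\epsilon^2$ is an $\epsilon$-design.

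Conversely, draw all $V_h(s)$ independently and uniformly from $\{\pm\frac12\}$. Then $(V,0)\in\mathcal W_p$ and $\mathbb E\,\sigma_x(p,V)^2=g_x/4$. For an $\epsilon$-design $n$, averaging the inequality $\Sigma_n^2\le\epsilon^2$ shows that $4\epsilon^2n$ is feasible for $\mathcal G$. ∎

### A.3. Proofs of Section 5

**Proof of Theorem 5.1.**

**Step 1: Information Constraint.** Let $m_x$ be the expected number of queries to $x$, under $p$, among the first $\min\{\tau,\lfloor t\rfloor\}$. Then $\sum_xm_x\le t$. Let $F$ be the event that $\tau\le t$ and the output is within $\epsilon$ of $\mathcal R_p$. We have $\mathbb P_p(F)\ge1/4$.

Suppose $q$ has the same supports as $p$ and $\mathcal H(p,q)>2\epsilon$. Then $\mathbb P_q(F)\le\delta$, and Lemma B.2 gives
$$\sum_xm_x\,\mathrm{KL}(p_x,q_x)\ge\tfrac14\log\tfrac1\delta-\log2\ge L:=\tfrac18\log\tfrac1\delta.\tag{6}$$
We claim that $n_x=9m_x/L+12H^2/\epsilon$ is an $\epsilon$-design. This gives $\mathcal C_\epsilon(p)\le9t/L+12H^2N/\epsilon$, which is the theorem.

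**Step 2: Alternative Instance.** Suppose the claim fails. Then some $\mu\in\mathcal F_p$ and $(V,\Delta)\in\mathcal W_p$ satisfy
$$\Sigma:=\Sigma_n(p;\mu,V)>\omega:=\epsilon+\langle\mu,\Delta\rangle.$$
Define
$$\kappa_x=\frac{3\omega\mu_x}{n_x\Sigma^2},\qquad q_x(s')=p_x(s')\big(1-\kappa_x(V_{h+1}(s')-p_xV)\big).$$
We have $|\kappa_x|\le3/(n_x\epsilon)\le1/(4H^2)$. So $q_x$ is a distribution, its ratio to $p_x$ lies in $[\frac12,\frac32]$, and $\|p_x-q_x\|_1\le|\kappa_x|\sigma_x(p,V)\le1/(4H)$. Moreover,
$$\sum_x\mu_x(p_x-q_x)V=\sum_x\mu_x\kappa_x\sigma_x(p,V)^2=3\omega.$$
By Lemma A.2(a), $\frac45(V,\Delta)\in\mathcal W_q$. Lemma 3.1 gives $\mathcal H(p,q)\ge\frac45(3\omega-\langle\mu,\Delta\rangle)>2\epsilon$.

**Step 3: KL-divergence Computation.** Since $-\log(1-z)\le z+z^2$ for $|z|\le\frac12$, we have $\mathrm{KL}(p_x,q_x)\le\kappa_x^2\sigma_x(p,V)^2$. Therefore
$$\sum_xm_x\,\mathrm{KL}(p_x,q_x)\le\frac L9\sum_xn_x\kappa_x^2\sigma_x(p,V)^2=\frac{L\omega^2}{\Sigma^2}<L,$$
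which contradicts (6). ∎

**Proof of Theorem 5.2.**

**Step 1: Instances Construction.** Let $S_0$ be the number of core states. Add $H^2S_0$ *probe states*, in which every action at every stage leads to the uniform distribution on $J$. Thus $S=(H^2+1)S_0$.

**Step 2: NO Case.** By Lemma A.3(b), $\sigma_x^*(p)^2\le5$ at every probe triple. At core triples, $\sigma_x^*(p)^2\le H^2$. So $\mathcal U(p)\le(5S+H^2S_0)AH\le6HSA$, and Proposition 4.2 applies.

**Step 3: YES Case.** The reward $r^*$ is feasible. At every probe triple, its pair $(V,\Delta)$ has $\Delta_x=0$ and $\sigma_x(p,V)=H-h$.

Let $x,x'$ be distinct probe triples with the same state and stage. Then $\frac12(e_x-e_{x'})\in\mathcal F_p$, so every $\epsilon$-design has $n_x\ge(H-h)^2/(4\epsilon^2)$. At least half of the states are probes, and $\sum_{h=1}^H(H-h)^2\ge H^3/8$. Summing gives $\mathcal C_\epsilon(p)\ge H^3SA/(64\epsilon^2)$. ∎

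**Proof of Theorem 5.3.** Let $\mathbb M$ consist of the models with $S\ge A$ that the preceding proof builds from NO instances.

(i) Use the algorithm of Theorem 6.1(iii). On $\mathbb M$, we have $\mathcal U(p)\le6HSA$ and $S+\log N=O(\log\frac1\delta)$. Also, $\epsilon\le H^{-2}$ gives $H^3/\epsilon\le H/\epsilon^2$.

(ii) Let $t^*=2^{-14}H^3SA\log_2(1/\delta)/\epsilon^2$, which is polynomial in $S$. Consider a model built from a YES instance. Since $12\epsilon\le1/128$, the bound of Theorem 5.1 is at least
$$\frac{H^3SA}{72\cdot128\,\epsilon^2}\log\frac1\delta>t^*.$$
So every $(\epsilon,\delta)$-PAC algorithm has $\mathbb P_p(\tau\le t^*)<1/2$ on such a model.

Suppose an efficient PAC algorithm had $\mathbb P_p(\tau\le t^*)\ge2/3$ on all but finitely many $p\in\mathbb M$. Given a sufficiently large Label Cover instance, build $p$ and simulate the algorithm for at most $t^*$ queries. With fair random bits, this takes polynomial time and has total variation error at most $1/100$. A constant number of repetitions distinguishes the two stopping probabilities. Instances of bounded size are solved directly. By Theorem B.1, $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

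### A.4. Proofs of Section 6

Write $d_x(p,q)=\|\sqrt{p_x}-\sqrt{q_x}\|_2$. Call two models *close* if $d_x\le\sqrt\epsilon/(2H)$ for all $x$. For close models, Lemma A.2 applies with $H\eta=\sqrt\epsilon\le1$. By Lemma B.4, their standard deviations differ by at most $\sqrt\epsilon$ whenever $|V|\le H$.

**Lemma A.4.** *Let $n$ be an $\epsilon$-design for $p^0$ with all $n_x\ge n_0$. Let $p^1,p^2,p^3$ be close to $p^0$. Then, for all $\mu\in\mathcal F_{p^1}$ and $(V,\Delta)\in\mathcal W_{p^2}$,*
$$\Sigma_n(p^3;\mu,V)\le6\epsilon+\langle\mu,\Delta\rangle.$$

*Proof.* Lemma A.2 gives $(V,\Delta)/2\in\mathcal W_{p^0}$. It also gives $\mu'$ with $\mu'/2\in\mathcal F_{p^0}$, $\|\mu-\mu'\|_1\le\sqrt\epsilon$ and $\langle\mu',\Delta\rangle=\langle\mu,\Delta\rangle$. The design property yields $\Sigma_n(p^0;\mu',V)\le4\epsilon+\langle\mu,\Delta\rangle$. For each $x$,
$$|\mu_x|\sigma_x(p^3,V)\le|\mu'_x|\sigma_x(p^0,V)+H|\mu_x-\mu'_x|+\sqrt\epsilon\,|\mu_x|.$$
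By the triangle inequality, the last two terms add at most $(H+1)\sqrt{\epsilon/n_0}\le2\epsilon$ to $\Sigma_n$. ∎

**Proof of Theorem 6.1(i).** Put $n'_x=n_x+n_0$. Apply Lemma B.3 to the first phase and, conditionally on it, to the second. With probability at least $1-\delta$,
$$\sum_xn_0\,d_x(p,\bar p)^2\le\frac1{625},\qquad\sum_xn'_x\,d_x(p,\hat p)^2\le\frac1{625}.\tag{7}$$
On this event, $p,\bar p,\hat p$ are pairwise close.

Take $\mu\in\mathcal F_p\cup\mathcal F_{\hat p}$ and $(V,\Delta)\in\mathcal W_p\cup\mathcal W_{\hat p}$. Apply Lemma B.4, the Cauchy–Schwarz inequality, and Lemma A.4 with $p^0=\bar p$:
$$\Big|\sum_x\mu_x(p_x-\hat p_x)V\Big|\le\frac2{25}\Sigma_{n'}(p;\mu,V)+\frac{2\epsilon}{625}\le\frac\epsilon2+\langle\mu,\Delta\rangle.$$
Lemma 3.1 gives $\mathcal H(p,\hat p)\le\epsilon$.

Let $n^*$ be a minimum design for $p$. By Lemma A.4 with $p^0=p$, the allocation $36(n^*_x+n_0)$ is an $\epsilon$-design for $\bar p$. Hence $\|n\|_1\le36\alpha(\mathcal C_\epsilon(p)+Nn_0)$. The claim follows from $\tau\le2N+625\beta(\|n\|_1+2Nn_0)$. ∎

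**Proof of Theorem 6.1(ii).** Write $p$ for the input model of Step 2, and let $K=1+\lceil2H/\sqrt k\rceil$.

**Step 1: Approximate Norm Maximization.** Given weights $c_x\ge0$, let $\langle\mu,\mu'\rangle_c=\sum_xc_x\mu_x\mu'_x$, and let $M=\max_{\mu\in\mathcal F_p}\|\mu\|_c^2$. We find a point of $\mathcal F_p$ with squared norm at least $M/K$, using Maurey's sampling argument (Pisier, 1981).

For each average $z$ of $k$ elements of $\Phi_p$, with repetitions allowed, compute a vertex $\mu^z$ of $\mathcal F_p$ that maximizes $\langle\cdot,z\rangle_c$. Among these points and the points of $\frac1{2H}\Phi_p$, return one of largest squared norm, say $M'\le M$.

Let $\mu^*$ attain $M$. By Lemma A.1, it is the mean of a distribution on $\Phi_p$. Let $z$ be the average of $k$ independent draws from this distribution. Then $\mathbb E\|z\|_c^2\le M+4H^2M'/k$, and
$$M=\mathbb E\langle\mu^*,z\rangle_c\le\mathbb E\langle\mu^z,z\rangle_c\le\sqrt{M'(M+4H^2M'/k)}.$$
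Thus $(M-M')^2\le M(M-M')\le4H^2M'^2/k$, which gives $M\le KM'$.

**Step 2: Building the Allocation.** Compute $b^0_x=\max_{\mu\in\mathcal F_p}g_x\mu_x^2$ with two linear programs per triple. Triples with $b^0_x=0$ receive zero allocation and zero weight, and are omitted below. Let $w^t_x$ be the least integer power of two that is at least $\sqrt{b^t_x}$.

For $t=1,\dots,N$, run Step 1 with $c_x=g_x/w_x^{t-1}$. Call its output $\mu^t$, and set $b^t_x=b^{t-1}_x+g_x(\mu^t_x)^2$. Finally, let
$$Z=\sum_xw^N_x,\qquad\tilde n_x=\frac{3KZ}{N}\,w_x^N.$$

Since $b^t_x\le2b^{t-1}_x$, we have $(b^t_x-b^{t-1}_x)/w^{t-1}_x\le3\big(\sqrt{b^t_x}-\sqrt{b^{t-1}_x}\big)$. These terms telescope, as in the analysis of AdaGrad (Duchi et al., 2011). For every $\mu\in\mathcal F_p$,
$$N\sum_x\frac{g_x\mu_x^2}{w^N_x}\le\sum_{t=1}^N\sum_x\frac{g_x\mu_x^2}{w_x^{t-1}}\le K\sum_{t=1}^N\sum_x\frac{b^t_x-b^{t-1}_x}{w^{t-1}_x}\le3KZ.$$
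So $\tilde n$ is feasible in the definition of $\mathcal G(p)$.

**Step 3: Size of the Allocation.** Let $n^*$ attain $\mathcal G(p)$. Then $b^0_x\le n^*_x$ for every $x$, and $\sum_xg_x(\mu^t_x)^2/n_x^*\le1$ for every $t$. Hence $\sum_xb^N_x/n^*_x\le2N$. By the Cauchy–Schwarz inequality,
$$Z^2\le4\Big(\sum_x\sqrt{b^N_x}\Big)^2\le8N\,\mathcal G(p).$$
Thus $\|\tilde n\|_1=3KZ^2/N\le24K\,\mathcal G(p)$. By Proposition 4.2 and its proof, $2H^2\tilde n/\epsilon^2$ is an $\epsilon$-design of size at most $192H^2K\,\mathcal C_\epsilon(p)$.

Each $\mu^t$ is a vertex of $\mathcal F_p$ or a point of $\frac1{2H}\Phi_p$. All numbers computed therefore have polynomial bit length. ∎

**Proof of Theorem 6.1(iii).** Apply Lemma B.3 to each triple and each phase separately. With probability at least $1-\delta$, every individual summand in (7) is at most $1/625$. The three models are again pairwise close.

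For $(V,\Delta)\in\mathcal W_p\cup\mathcal W_{\hat p}$, we have $(V,\Delta)/2\in\mathcal W_{\bar p}$. Therefore
$$\sigma_x(p,V)\le2\sigma^*_x(\bar p)+\sqrt\epsilon\le3\epsilon\sqrt{n_x+n_0}.$$
Lemma B.4 gives $|(p_x-\hat p_x)V|\le6\epsilon/25+2\epsilon/625\le\epsilon/2$ for every $x$. Lemma 3.1 then gives $\mathcal H(p,\hat p)\le\epsilon$.

In the same way, $\sigma^*_x(\bar p)\le2\sigma^*_x(p)+\sqrt\epsilon$. So $\|n\|_1\le8\,\mathcal U(p)/\epsilon^2+2N/\epsilon$, and the bound on $\tau$ follows as in part (i). ∎

**Proof of Corollary 6.2.** Theorem 5.1 gives $\mathcal C_\epsilon(p)\log\frac1\delta\le72t+\frac{12H^3SA}{\epsilon}\log\frac1\delta$. Substituting this into Theorem 6.1(i), with $\alpha=1$ or with $k=H^2$, proves the upper bounds.

For the lower bound, apply Theorem 5.3 with $c=3$ and $\epsilon=H^{-2}$. For large $S$, we have $\log\frac1\delta\ge HS^2A$. On $\mathbb M$, both the competitor's sample size and the additive term are $O(\frac{HSA}{\epsilon^2}\log\frac1\delta)$. Part (ii) of that theorem forces overhead $\Omega(H^2)$. ∎

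## Appendix B. Technical Lemmas

**Theorem B.1 (Label Cover; Arora et al., 1998; Raz, 1998; regular form by Feige, 1998).** *For every $\gamma>0$, there are a finite set $\Lambda$, an integer $m$ and a degree bound for which the following problem is NP-hard. The input is a biregular bipartite graph on $U_1\cup U_2$ that obeys the degree bound, with a map $\psi_{uv}:\Lambda\to\{0,1\}^m$ on each edge. Labels $\ell_u\in\Lambda$ and $\ell_v\in\{0,1\}^m$ satisfy the edge $uv$ if $\psi_{uv}(\ell_u)=\ell_v$. One must distinguish:*

- *YES: some labeling satisfies every edge;*
- *NO: every labeling satisfies at most a fraction $\gamma$ of the edges.*

**Lemma B.2 (Kaufmann et al., 2016, Lemma 1).** *Let $p_x$ and $q_x$ have the same support for every $x$. Let $F$ be an event determined by a run of an algorithm up to a bounded stopping time. Let $m_x$ be the expected number of queries to $x$ in that run under $p$. Then, with $\mathrm{kl}$ the binary relative entropy,*
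$$\sum_xm_x\,\mathrm{KL}(p_x,q_x)\ge\mathrm{kl}\big(\mathbb P_p(F),\mathbb P_q(F)\big)\ge\mathbb P_p(F)\log\frac1{\mathbb P_q(F)}-\log2.$$

**Lemma B.3.** *For each $x\in\mathcal Y\subseteq\mathcal X$, let $\hat p_x$ be the empirical distribution of $k_x\ge1$ samples from $p_x$, all samples being independent. Then*
$$\mathbb P\Big(\sum_{x\in\mathcal Y}k_x\,d_x(p,\hat p)^2>\beta\Big)\le2^{S|\mathcal Y|-\beta/2}.$$

*Proof.* Theorem I.3 of Agrawal (2020) states that $\mathbb E\exp(t\,\mathrm{KL}(\hat p_x,p_x))\le(1-t/k_x)^{-(S-1)}$ for $0\le t<k_x$. Take $t=k_x/2$. Then use the standard inequality $d_x^2\le\mathrm{KL}$, independence and Markov's inequality. ∎

**Lemma B.4.** *Let $d=d_x(p,q)$ and $|V|\le H$. Then $\|p_x-q_x\|_1\le2d$, and*
$$|\sigma_x(p,V)-\sigma_x(q,V)|\le2Hd,\qquad|(p_x-q_x)V|\le2d\,\sigma_x(p,V)+2Hd^2.$$

*Proof.* Let $f=V_{h+1}-p_xV$, so that $|f|\le2H$. Then
$$\sigma_x(q,V)\le\|\sqrt{q_x}\,f\|_2\le\sigma_x(p,V)+2Hd.$$
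Exchanging $p$ and $q$ gives the bound on the standard deviations. For the other two claims, write $p_x-q_x=(\sqrt{p_x}-\sqrt{q_x})(\sqrt{p_x}+\sqrt{q_x})$ and apply the Cauchy–Schwarz inequality. This gives $\|p_x-q_x\|_1\le2d$ and
$$|(p_x-q_x)V|\le d\,\big(\|\sqrt{p_x}\,f\|_2+\|\sqrt{q_x}\,f\|_2\big)\le2d\,\sigma_x(p,V)+2Hd^2.\qquad∎$$
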